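# Toward Blind Community Sensing of Stationary Fields on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing application that respects location privacy cannot choose where its readings are taken. We bound the cost of giving up this choice completely. We consider an arbitrary stationary Gaussian field on a $d$-dimensional torus, with uniform demand and independent Gaussian measurement noise of any fixed variance. We prove that $O(k/\varepsilon+k(\log\log k)^3)$ independent, uniformly located readings match the best $k$ hand-placed sensors. Outside an event of probability at most $1/k$, their expected mean squared error is within a factor $1+\varepsilon$ of the optimum. The constants do not depend on the kernel, the dimension or the noise, and neither submodularity nor smoothness is assumed. The best general bound previously known to us has $k\log k$ in place of $k(\log\log k)^3$. As a case study, we obtain the same improvement for least squares with an arbitrary set of $k$ frequencies.

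## 1. Introduction

Phones and cars carry far more sensors than any agency could install. An application that borrows these sensors must accept them wherever they happen to be, and it should not track their owners to find out in advance. Krause, Horvitz, Kansal and Zhao [12] called the resulting uncertainty *selection noise*, and proposed adding more of it to protect privacy.

Their theory compares a greedy policy with the best policy under the *same* selection noise, assuming that variance reduction is submodular. The question behind their experiments is different: how much does the selection noise itself cost? They examined it on highway data, by coarsening the cells used for queries and by varying the price of fixed sensors relative to mobile ones.

We study the extreme case, which we call *blind sensing*. The application has no influence on locations, and it competes with sensors placed optimally for the true kernel. A coupon-collector effect suggests that blindness should multiply the budget by $\log k$, and for general fields it can. We show that the overhead is far smaller for stationary fields on a torus. Random samples do leave holes, but the field can be extrapolated into almost all of them, even when its spectrum has no geometric structure.

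Our main contributions are:

- A guarantee for blind sensing of every stationary Gaussian field on the torus under uniform demand, with budget overhead $O(1/\varepsilon+(\log\log k)^3)$ (Theorem 3.4).
- A version in expectation whose overhead depends on an additive tolerance $\delta\ge e^{-k}$ instead of $k$.
- An uncertainty principle for sparse trigonometric polynomials that survives the removal of a background set of small density (Lemma 3.2).
- A case study showing that, for any $k$ frequencies, least squares with $O(k(\log\log k)^3)$ uniform samples has risk within a constant of optimal, with probability at least $0.9$.

## 2. The Blind Sensing Challenge

### 2.1. Formalization of Blind Sensing

**Phenomenon modeling.** Locations are points of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|S|$ for the volume of a measurable set, and also for the size of a finite set. Let $e_\xi(x)=e^{2\pi i\xi\cdot x}$. The phenomenon is a centered real Gaussian field with

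$$\operatorname{Cov}(X_x,X_y)=\sum_{\xi\in\mathbb Z^d}s_\xi\,e_\xi(x-y),\qquad s_\xi\ge0,\qquad v_0=\sum_\xi s_\xi<\infty .$$

The spectrum $(s_\xi)$ is otherwise arbitrary. We write $\tau(j)$ for the sum of all but its $j$ largest entries. A reading at $a$ is $Y_a=X_a$ plus independent Gaussian noise of variance $\sigma^2\ge0$.

**Demand modeling.** Let $v_A(x)$ be the variance of $X_x$ given readings at the points of $A$. Demand is uniform, so the error of $A$ is

$$\operatorname{Err}(A)=\int v_A(x)\,dx .$$

The variance reduction of [12] is $v_0-\operatorname{Err}(A)$. We seek multiplicative bounds on the error itself, which are much stronger when the field is predicted well.

**Models of availability and privacy.** Each query returns a reading and its location, but no identity. The locations are independent and uniform. This is the spatial obfuscation model of [12] with a single cell.

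### 2.2. Problem Specification

The benchmark is

$$\operatorname{OPT}_k=\inf_{|A|\le k}\operatorname{Err}(A).$$

Posterior variances do not depend on the observed values, so adaptive placement of $k$ sensors cannot do better. We ask how many blind queries are needed to reach error $(1+\varepsilon)\operatorname{OPT}_k$.

Throughout, $C$ denotes an absolute constant that may change from line to line. Logarithms are natural.

## 3. Analyzing Blind Sensing

The policy uses no knowledge of the kernel to collect its data.

**Algorithm 3.1.** *Issue $N$ blind queries, and let $A$ be the locations returned. Predict the field by its posterior mean given these readings.*

**Performance Guarantee.** The analysis has three parts. The first shows that a constant-factor guarantee can be refined cheaply.

**Lemma 3.1.** *Let $A$ be finite, and let $A'$ consist of $N$ independent uniform points. For any square-summable family $\rho_\xi\in[0,1]$,*

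$$\mathbb E\operatorname{Err}(A\cup A')\le\sum_\xi(1-\rho_\xi)^2s_\xi+\frac{\sum_\xi\rho_\xi^2}{N}\big(\operatorname{Err}(A)+\sigma^2\big).\tag{3.1}$$

*If $N\ge k$, then $\mathbb E\operatorname{Err}(A\cup A')\le\operatorname{OPT}_k+\frac kN\operatorname{Err}(A)$.*

Iterating this lemma reaches additive error $\delta v_0$ with overhead of order $\log(1/\delta)$. To do better, we must extrapolate into regions that the sample misses.

Fix a set $\Lambda\subset\mathbb Z^d$ of $n$ frequencies, and let $\mathcal P=\operatorname{span}\{e_\xi:\xi\in\Lambda\}$. Let $\mu$ be $n$ times the volume measure, so that unit mass corresponds to one degree of freedom. An inequality of Nazarov [16] allows extrapolation into one hole of mass $r$ at cost $e^{O(r)}$. A random sample also leaves a background of other holes, whose total mass is proportional to $n$. The key lemma shows that a sparse background does no harm at most points.

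**Lemma 3.2.** *There is an absolute constant $C_1\ge3$ with the following property. Let $2\le r\le n/5$, and let $B\subset\mathbb T^d$ have volume at most $\exp(-C_1r\log r)$. Call $z$ **protected** if*

$$|f(z)|^2\le e^{C_1r}\int_{(B\cup F)^c}|f|^2\,d\mu$$

*for every $f\in\mathcal P$ and every measurable $F$ with $\mu(F)\le r$. Then the protected points have volume at least $1/2$.*

The hole $F$ may depend on both $B$ and $z$. Protection therefore survives adversarial deletion of readings, and concentration of measure turns this robustness into a smaller failure probability. That in turn makes the background sparser, so the argument can be repeated at a larger scale. The outcome is a tail bound.

**Lemma 3.3.** *Let $n\ge4$ be even, let $\eta>0$ satisfy $\tau(n/2)\le\eta$ and $\sigma^2\le\eta$, and let $3\le R\le n$. If $A$ is a uniform Poisson sample of expected size at least $Cn(\log R)^3$, then*

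$$\mathbb P\big(v_A(0)>e^V\eta\big)\le e^{-6\min(V,R)}\qquad\text{for all }V\ge3 .$$

Combining these lemmas gives the main result.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold for every $d$, every stationary Gaussian field on $\mathbb T^d$, every $\sigma\ge0$, every $k\ge16$ and every $\varepsilon\in(0,1]$.*

**Accuracy in expectation:** *If $e^{-k}\le\delta\le1/16$ and $N\ge Ck\big(1/\varepsilon+(\log\log(1/\delta))^3\big)$, then Algorithm 3.1 satisfies*

$$\mathbb E\operatorname{Err}(A)\le(1+\varepsilon)\operatorname{OPT}_k+\delta v_0 .$$

**Accuracy without additive error:** *If $N\ge Ck\big(1/\varepsilon+(\log\log k)^3\big)$, there is an event $\mathcal E$ of probability at least $1-1/k$ such that*

$$\mathbb E[\operatorname{Err}(A)\mid\mathcal E]\le(1+\varepsilon)\operatorname{OPT}_k .$$

The proofs are given in Section 5.

**Handling other availability and demand models.** Suppose the domain is divided into cells, and a query returns a uniform location in the chosen cell. Choosing cells with probability proportional to volume produces blind queries, so the theorem applies to every such partition. If locations are independent with a known density bounded below by $\beta$, rejection sampling produces blind queries at an expected cost of $1/\beta$ each. If the demand density lies in $[\lambda_-,\lambda_+]$, the bounds hold with the optimum multiplied by $\lambda_+/\lambda_-$ and the additive term by $\lambda_+$.

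## 4. Case Study: Arbitrary Frequency Sets

### 4.1. Least Squares

Let $\Gamma\subset\mathbb Z^d$ be any set of $k$ frequencies, and put $w(x)=(e_\xi(x))_{\xi\in\Gamma}$. For sample points $a_1,\dots,a_N$, let

$$M=\frac1N\sum_iw(a_i)w(a_i)^* .$$

Least squares for a signal with spectrum $\Gamma$ has risk $\sigma^2\operatorname{tr}(M^{-1})/N$. Every design has $\operatorname{tr}M=k$, and hence $\operatorname{tr}M^{-1}\ge k$.

**Corollary 4.1.** *If $k\ge16$ and the $N\ge Ck(\log\log k)^3$ points are independent and uniform, then with probability at least $0.9$ the matrix $M$ is invertible and $\operatorname{tr}M^{-1}\le Ck$.*

### 4.2. Disconnected Domains

Consider $k$ separate road segments with independent unit-variance values and exact readings. This field is stationary on the finite group $\mathbb Z_k$, and $\operatorname{OPT}_k=0$. Blind sensing has expected error $(1-1/k)^N$. It needs $N\ge(k-1)\log(1/\delta)$ to reach error $\delta$, and $N=\Omega(k\log k)$ to reach zero error with probability $1/2$.

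Both parts of Theorem 3.4 therefore fail here, so stationarity alone does not explain the theorem. The geometry of the torus enters through Nazarov's inequality.

## 5. Proofs

### 5.1. Tools

We use three published results.

**Nazarov's inequality [16].** There is an absolute constant $A_0$ such that every trigonometric polynomial $p$ on $\mathbb T$ with at most $n$ terms, and every measurable $S$ with $|S|\le2/3$, satisfy

$$\int_{\mathbb T}|p|^2\le A_0\,e^{A_0n|S|}\int_{\mathbb T\setminus S}|p|^2 .$$

**Poisson formulas [14].** Let $\Pi_s$ be a Poisson process of intensity $s\nu$, with $\nu$ finite, and write $D_xG(A)=G(A\cup\{x\})-G(A)$. For bounded measurable $g$ and $G$, the Mecke and perturbation formulas state that

$$\mathbb E\sum_{a\in\Pi_s}g(a,\Pi_s\setminus\{a\})=s\int\mathbb E\,g(x,\Pi_s)\,d\nu(x),\qquad\frac d{ds}\mathbb E\,G(\Pi_s)=\int\mathbb E\,D_xG(\Pi_s)\,d\nu(x).$$

**Wu's inequality [21].** In the same setting,

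$$\mathbb E[Ge^G]-\mathbb E e^G\log\mathbb Ee^G\le s\,\mathbb E\Big[e^G\int\big(D_xG\,e^{D_xG}-e^{D_xG}+1\big)\,d\nu(x)\Big].$$

We first transfer Nazarov's inequality to $\mathbb T^d$. Let $f\in\mathcal P$ and $\mu(S)\le n/5$. Choose $a\in\mathbb Z^d$ such that $\xi\mapsto a\cdot\xi$ is injective on $\Lambda$. Each restriction $s\mapsto f(x+sa)$ has at most $n$ terms and the same mean square as $f$. By Markov's inequality, there is an $x$ for which the portion of this circle in $S$, and the integral of $|f|^2$ over the rest of the circle, are both at most three times their averages. Hence

$$\int|f|^2\le3A_0e^{3A_0\mu(S)}\int_{S^c}|f|^2 .$$

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $H$ be the orthogonal projection onto $\mathcal P^\perp$. The last display bounds the norm of the restriction map from $\mathcal P$ to $L^2(S)$. Passing to its adjoint gives an absolute constant $\alpha\ge1$ such that

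$$\|g\|\le e^{\alpha(\mu(S)+1)}\|Hg\|\qquad\text{if }g\text{ is supported on }S\text{ and }\mu(S)\le n/5.\tag{5.1}$$

### 5.2. Refining a Design

*Proof of Lemma 3.1.* Let $\bar X$ be the posterior mean given $A$, and let $D=X-\bar X$. Its Fourier coefficients satisfy $\mathbb E|\hat D(\xi)|^2\le s_\xi$. Define

$$\tilde D(\xi)=\frac1N\sum_{a\in A'}(Y_a-\bar X_a)\,e_{-\xi}(a).$$

Given $D$, this estimate has mean $\hat D(\xi)$. Its mean squared deviation is at most $(\operatorname{Err}(A)+\sigma^2)/N$. The predictor $\bar X+\sum_\xi\rho_\xi\tilde D(\xi)e_\xi$ therefore satisfies (3.1), and the posterior mean does at least as well.

Now let $A^*$ have at most $k$ points. Put $y_\xi=(e_\xi(a))_{a\in A^*}$ and $\Sigma=\sum_\xi s_\xi y_\xi y_\xi^*$, and define

$$\rho_\xi=s_\xi\,y_\xi^*(\Sigma+\sigma^2I)^{+}y_\xi ,$$

where $+$ denotes the pseudoinverse. This is the fraction of $s_\xi$ that $A^*$ explains. We have

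$$\operatorname{Err}(A^*)=\sum_\xi(1-\rho_\xi)s_\xi,\qquad\sum_\xi\rho_\xi\le k,\qquad\sigma^2\rho_\xi\le ks_\xi(1-\rho_\xi).\tag{5.2}$$

The second statement is a trace bound, and the third follows from $\Sigma\succeq s_\xi y_\xi y_\xi^*$.

For $N\ge k$, it follows that $\sigma^2\rho_\xi^2/N\le s_\xi\rho_\xi(1-\rho_\xi)$. So (3.1) is at most $\operatorname{Err}(A^*)+\frac kN\operatorname{Err}(A)$. Take the infimum over $A^*$. ∎

### 5.3. Extrapolating Past a Sparse Background

Let $u(x)=n^{-1/2}(\overline{e_\xi(x)})_{\xi\in\Lambda}$. Then $|u(x)|=1$ and $\int uu^*d\mu=I$, and the functions in $\mathcal P$ are $f(x)=u(x)^*c$. For a set $S$ of volume less than one, define

$$G_S=\int_{S^c}uu^*\,d\mu,\qquad\kappa_S(x)=u(x)^*(G_S^{-1}-I)u(x)\ge0 .$$

The matrix $G_S$ is invertible, because a nonzero trigonometric polynomial vanishes only on a null set. The best constant in $|f(z)|^2\le K\int_{S^c}|f|^2d\mu$ is $K=1+\kappa_S(z)$. Taking a trace gives

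$$\int_{S^c}\kappa_S\,d\mu=\mu(S).\tag{5.3}$$

For $g\in L^2(\mu)$, put $\hat g=\int gu\,d\mu$, and define a seminorm by $|g|_S^2=\hat g^*(G_S^{-1}-I)\hat g$. It has two properties.

1. If $g$ is supported on $E\subset S^c$, then $|g|_S\le\|g\|$ and $|g|_S^2\le\|g\|^2\int_E\kappa_S\,d\mu$. The first bound holds because $\hat g^*G_S^{-1}\hat g$ is the squared norm of the projection of $g$ onto $1_{S^c}\mathcal P$. The second is Cauchy–Schwarz.
2. If $g=1_{S^c}f$ with $f=u^*c$, then $|g|_S=\|Hg\|$. Indeed, both squares equal $c^*(G_S-G_S^2)c$.

*Proof of Lemma 3.2.* For each unprotected $z$, choose a hole $F_z$ that witnesses the failure. For protected $z$, let $F_z=\emptyset$. The quantity $\kappa_{B\cup F}(z)$ is continuous in $F$ with respect to measure. So the holes can be chosen measurably from a countable family.

**Layers.** Let $\pi(y)=|\{z:y\in F_z\}|$ be the popularity of $y$. Then $\int\pi\,d\mu\le r$. Put $L=\lceil C_2r\log r\rceil$, where the absolute constant $C_2$ is fixed at the end. Take $C_1$ large enough that $|B|\le256^{-L}$. For $1\le j\le L$, set

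$$\theta_j=\frac{20r}{n}\,256^{j-1},\qquad B_j=B\cup\{\pi>\theta_j\},\qquad E_j=B_{j-1}\setminus B_j ,$$

with $B_0=\mathbb T^d$. The sets $B_j$ decrease, $|B_1|\le1/16$, and $\pi\le\theta_j$ on $E_j$. Summing geometric series gives

$$\sum_j\theta_j\mu(B_j)\le r+2\int\pi\,d\mu\le3r .$$

Define

$$\omega_i(z)=\sum_{j\le i}16^{i-j}\int_{F_z\cap E_j}\kappa_{B_i}\,d\mu .$$

By (5.3), the average over $z$ of the $j$-th integral is at most $\theta_j\mu(B_i)=256^{j-i}\theta_i\mu(B_i)$. So $\sum_i\omega_i(z)$ has average at most $4r$. By Markov's inequality and (5.3), all points outside a set of volume $3/8$ satisfy

$$\sum_i\omega_i(z)\le16r,\qquad z\notin B_1,\qquad\kappa_{B_1}(z)\le1 .$$

We show that every such $z$ is protected.

**A system of inequalities.** Suppose that $z$ is not protected. Write $F=F_z$, let $f$ violate the inequality, and set

$$\gamma=\|1_{(B\cup F)^c}f\|,\qquad g_j=1_{F\cap E_j}f,\qquad a_j=\|g_j\|,\qquad m_j=\mu(F\cap E_j).$$

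Let $b_i=\|H(g_1+\dots+g_i)\|$, with $b_0=0$. Since $\kappa_{B_1}(z)\le1$,

$$e^{C_1r}\gamma^2<|f(z)|^2\le2(a_1^2+\gamma^2).$$

For large $C_1$, this gives $a_1>4e^{\alpha(r+1)}\gamma$. By (5.1), $b_i\ge4\gamma$ for all $i\ge1$.

The function $1_{B_i^c}f$ equals $g_1+\dots+g_i$ plus a remainder of norm at most $\gamma$, supported on $B_i^c$. The two properties of the seminorm give

$$b_i\le2\gamma+\sum_{j\le i}|g_j|_{B_i}\le2\gamma+\sqrt{\omega_i}\sum_{j\le i}4^{j-i}a_j .$$

Round each nonzero $a_j$ up to the nearest integer power of two, and call the result $\bar a_j$. If $a_j=0$, put $\bar a_j=0$. Define

$$M_0=0,\qquad M_i=\max(M_{i-1}/2,\ \bar a_i).$$

Then $M_i$ is a power of two for every $i\ge1$, and $\sum_{j\le i}4^{j-i}a_j\le2M_i$. Absorbing the term $2\gamma$ gives $b_i\le4\sqrt{\omega_i}\,M_i$.

Call $i$ *light* if $i=0$ or $32e^\alpha\sqrt{\omega_i}\le1$. Only $O(r)$ indices are not light. For light $i'<i$, apply (5.1) to $g_{i'+1}+\dots+g_i$, whose image under $H$ has norm at most $b_{i'}+b_i$. Writing $m(I)=\sum_{j\in I}m_j$, we obtain

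$$\max_{i'<j\le i}\bar a_j\le\tfrac12\,e^{\alpha\,m((i',i])}\max(M_{i'},M_i).\tag{5.4}$$

**Counting the layers.** Consider an index $i\ge2$ such that $i-1$ and $i$ are both light. Call it a *drop* if $M_i=M_{i-1}/2$. Otherwise $M_i=\bar a_i\ge M_{i-1}$, and (5.4) forces $\alpha m_i\ge\log2$. Since $\sum_im_i\le r$, this second case occurs $O(r)$ times.

For a drop $i$, let $i'<i$ be the largest light index with $M_{i'}\le M_i$. Set $I_i=(i',i]$, and define the integer $h_i\ge1$ by

$$2^{h_i}M_i=\max_{j\in I_i}M_j .$$

This maximum exceeds $M_{i'}$, so it is at most some $\bar a_j$ with $j\in I_i$. By (5.4),

$$h_i\log2\le\alpha\,m(I_i)\le\alpha r .$$

Suppose that $i<l$ are drops whose intervals intersect. Then $i$ is a light index strictly between $l'$ and $l$, so $M_i>M_l\ge M_{l'}$. It follows that $I_i\subset I_l$ and $h_l>h_i$. Thus the intervals containing a given index have distinct heights. The number of drops is therefore at most

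$$\frac\alpha{\log2}\sum_{\text{drops }i}\frac{m(I_i)}{h_i}\le\frac\alpha{\log2}\sum_jm_j\sum_{1\le h\le\alpha r/\log2}\frac1h=O(r\log r).$$

Altogether $L=O(r\log r)$, with a constant that depends only on $\alpha$. This is a contradiction when $C_2$ is large enough. ∎

### 5.4. From Robustness to Tail Bounds

Assume the hypotheses of Lemma 3.3, and let $\Lambda$ index the $n$ largest $s_\xi$. Then $s_\xi\le2\eta/n$ outside $\Lambda$.

Say that $\varphi$ *represents* $z$ if $f(z)=\int\varphi f\,d\mu$ for all $f\in\mathcal P$. By the Riesz representation theorem, there is such a $\varphi$ supported on $S^c$ with $\|\varphi\|^2=1+\kappa_S(z)$. For any representing $\varphi$, Parseval's identity gives

$$\mathbb E\Big|X_z-\int\varphi X\,d\mu\Big|^2=\sum_{\xi\notin\Lambda}s_\xi\Big|e_\xi(z)-\int\varphi e_\xi\,d\mu\Big|^2\le2\eta+4\eta\|\varphi\|^2 .\tag{5.5}$$

Let $\Pi_t$ be a Poisson process of intensity $t\mu$, and put

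$$p(t,T)=\mathbb P\big(v_{\Pi_t}(0)>T\big).$$

Additional readings never increase variances. Superposing independent processes therefore gives

$$p(t+t',T)\le p(t,T)\,p(t',T).\tag{5.6}$$

We also use a standard identity. Suppose a Gaussian vector with covariance $\Sigma$ is observed with independent noise of variance $\nu>0$. Then the $a$-th diagonal entry of $\Sigma(\Sigma+\nu I)^{-1}$, its *leverage*, equals $w_a/(w_a+\nu)$. Here $w_a$ is the variance of coordinate $a$ given the other observations.

**Lemma 5.1.** $p(8,8\eta)\le1/2$.

*Proof.* Increase the noise variance to $8\eta$. The covariance of $X$ on a set $A$ is the sum of two positive semidefinite matrices, one of rank at most $n$ and one of trace at most $\eta|A|$. The leverages therefore sum to at most $n+|A|/8$. A point with $w_a>8\eta$ has leverage above $1/2$. The Mecke formula gives $8n\,p(8,8\eta)\le2(n+n)$. ∎

**Lemma 5.2.** *Let $G\ge0$ be a bounded function of finite point sets with $D_xG\in\{0,1\}$. For $0<\Delta\le t$,*

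$$\mathbb P\big(G(\Pi_{t+\Delta})=0\big)\le\exp\Big(-\frac\Delta t\,\mathbb E\,G(\Pi_t)\Big).$$

*Proof.* Let $\psi(\lambda,s)=\log\mathbb Ee^{-\lambda G(\Pi_s)}$. Let $J$ be the mean of $\mu\{x:D_xG=1\}$ under the law of $\Pi_s$ tilted by $e^{-\lambda G}$. The perturbation formula gives $\partial_s\psi=-(1-e^{-\lambda})J$. Wu's inequality gives

$$\lambda\,\partial_\lambda\psi-\psi\le s(1-e^{-\lambda}-\lambda e^{-\lambda})J\le-\frac{\lambda s}2\,\partial_s\psi .$$

Hence $\psi(\lambda,te^{\lambda/2})/\lambda$ is nonincreasing in $\lambda$. Its limit at zero is $-\mathbb EG(\Pi_t)$. Take $\lambda=2\log(1+\Delta/t)\ge\Delta/t$, and use $\mathbb P(G=0)\le\mathbb Ee^{-\lambda G}$. ∎

**Lemma 5.3.** *Let $2\le r\le n/5$, $1\le\Delta\le t$, $T\ge\eta$ and $0<Z\le r\Delta^2/(64t)$. If $p(t,T)\le\frac12\exp(-C_1r\log r)$, then*

$$p(t+2\Delta+1,\,T')\le3e^{-Z},\qquad\text{where }T'=11\,e^{C_1r+Z}\,T .$$

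*Proof.* For a configuration $W$, let $B=\{x:v_W(x)>T\}$. Call $W$ *good* if $0$ is protected for $B$. For $W=\Pi_t$, we have $\mathbb E|B|=p(t,T)$, so Lemma 3.2 applies with probability at least $1/2$. By translation invariance, $\Pi_t$ is good with probability at least $1/4$.

Put $q=r\Delta/16$. Fix a good $W$, and fix any $U\subset W$ obtained by deleting at most $q$ points. We claim that

$$\mathbb P\big(v_{U\cup\Pi_{\Delta+1}}(0)>T'\big)\le2e^{-Z}.\tag{5.7}$$

**Deletions open only a small hole.** For a finite set $A\subset B^c$, let $\tilde v_A$ be the posterior variance given the readings at $U$ and readings at $A$ with the larger noise variance $4T$. Put

$$F(A)=\{x\in B^c:\tilde v_A(x)>4T\}.$$

Let $\Sigma$ and $\Sigma'$ be the covariances of $X$ on $A$ given the readings at $U$ and at $W$, respectively. The difference $\Sigma-\Sigma'$ is positive semidefinite and has rank at most $q$. The same is then true of

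$$\Sigma(\Sigma+4TI)^{-1}-\Sigma'(\Sigma'+4TI)^{-1},$$

which also has norm at most one. Every leverage for $\Sigma'$ is at most $1/5$, because $A\subset B^c$. A point $a\in F(A\setminus\{a\})$ has leverage above $1/2$ for $\Sigma$. Taking traces shows that there are at most $4q$ such points.

Now let $A=\Pi_s\cap B^c$. Let $\chi(A)$ be the indicator of $\mu(F(A))>r$, and put $h(s)=\mathbb E\chi(A)$. Adding points can only decrease $\chi$. The two Poisson formulas give

$$-h'(s)\ge\mathbb E\int_{F(A)}\big(\chi(A)-\chi(A\cup\{x\})\big)\,d\mu(x)\ge\Big(r-\frac{4q}s\Big)h(s).$$

For $s\ge\Delta/2$, the last factor in parentheses is at least $r/2$. Hence $h(\Delta)\le e^{-r\Delta/4}\le e^{-Z}$.

**Extrapolating into the hole.** Suppose that $F=F(\Pi_\Delta\cap B^c)$ has mass at most $r$. Then $v_{U\cup\Pi_\Delta}\le4T$ on $(B\cup F)^c$. Since $0$ is protected, it is represented by some $\varphi$ supported on this set, with $\|\varphi\|^2\le e^{C_1r}$.

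Let $\bar X$ be the posterior mean given $U\cup\Pi_\Delta$. Using an independent copy of $\Pi_1$, predict $X_0$ by

$$\int\varphi\bar X\,d\mu+\sum_{a\in\Pi_1}\varphi(a)(Y_a-\bar X_a).$$

Averaged over $\Pi_1$ and its noise, this predictor has mean $\int\varphi X\,d\mu$. Its mean squared deviation from that value is

$$\int|\varphi|^2\big(v_{U\cup\Pi_\Delta}+\sigma^2\big)\,d\mu\le5T\|\varphi\|^2 .$$

By (5.5), the new posterior variance at $0$ has expectation at most $11e^{C_1r}T$. It exceeds $T'$ with probability at most $e^{-Z}$. This proves (5.7).

**Amplification.** Let $\mathcal D$ be the family of configurations $U$ for which (5.7) fails. It is closed under deletion of points. Let $G(W)$ be the least number of deletions that puts $W$ in $\mathcal D$, capped at $\lfloor q\rfloor+1$. If $\mathcal D$ is empty, let $G$ equal the cap.

Then $D_xG\in\{0,1\}$, and $G>q$ on good configurations. So $\mathbb EG(\Pi_t)\ge q/4$, and Lemma 5.2 gives

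$$\mathbb P(\Pi_{t+\Delta}\in\mathcal D)\le e^{-q\Delta/(4t)}\le e^{-Z}.$$

Superposing an independent $\Pi_{\Delta+1}$ completes the proof. ∎

*Proof of Lemma 3.3.* Let $R_0$ be a large absolute constant, and put $R_j=2^jR_0$ and $\ell=\log R$. Let $J$ be the least index with $R_J\ge R$, so that $J\le2\ell$. For a large absolute constant $C_3$, set

$$\Delta=C_3\ell^2,\qquad t_j=\Delta+j(2\Delta+1).$$

Then $t_j\le7\ell\Delta$ for $j\le J$. We show by induction that

$$p(t_j,e^{V_j}\eta)\le e^{-R_j}\qquad\text{for some }V_j\le4R_j .$$

For $j=0$, take $V_0=3$ and use Lemma 5.1 and (5.6).

For the step from $j<J$, put $r=R_j/(2C_1\log R_j)$ and $Z=3R_j$. Then $2\le r\le n/5$, and $e^{-R_j}\le\frac12\exp(-C_1r\log r)$. Since $\log R_j\le\ell$,

$$\frac{r\Delta^2}{64t_j}\ge\frac{C_3R_j}{896\,C_1}\ge Z .$$

Lemma 5.3 gives failure probability at most $3e^{-3R_j}\le e^{-R_{j+1}}$, with

$$V_{j+1}=V_j+\log11+C_1r+Z\le V_j+4R_j\le4R_{j+1}.$$

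Now let $V\ge3$. If $V<4R_0$, use the case $j=0$. Otherwise use the largest $j\le J$ with $4R_j\le V$. In either case,

$$p(7\ell\Delta,e^V\eta)\le e^{-\min(V,R)/8}.$$

Superposing $48$ independent copies proves the lemma. ∎

### 5.5. The Performance Guarantees

*Proof of Theorem 3.4.* Suppose first that $\operatorname{OPT}_k=0$. By (5.2), either $X=0$, or $\sigma=0$ and $X$ has at most $k$ frequencies. In the latter case, $k$ random points determine $X$ almost surely, because the interpolation determinant is a nonzero trigonometric polynomial.

Otherwise, put $\eta=4\operatorname{OPT}_k$, and choose $A^*$ with at most $k$ points and $\operatorname{Err}(A^*)\le\eta/2$. In (5.2), let $n_0$ be the number of frequencies with $\rho_\xi\ge1/2$. Then

$$n_0\le2k,\qquad\tau(n_0)\le\eta,\qquad\sigma^2n_0\le k\eta .$$

If $n_0=0$, then $v_0\le\eta$, and Lemma 3.1 finishes the proof. So assume $n_0\ge1$. Set $n=4n_0$ and $m=\lfloor8k/n\rfloor\ge4k/n$. Then $\sigma^2/m\le\eta$.

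**Averaging the noise.** Let $3\le R\le k$. Split a Poisson sample of expected size $Ck(\log R)^3$ into $m$ independent groups of equal intensity. Apply Lemma 3.3 to each group, with noise variance $\sigma^2/m$ and range $\min(R,n)$. A group fails to reach variance $e^V\eta$ at $0$ with probability at most $p=e^{-6\min(V,R,n)}$.

If at least half of the groups succeed, average their linear predictors and apply the result to the actual readings. By convexity, the error due to the field is at most the average of the group errors. The noises are independent, so their contribution is at most twice the average noise term at variance $\sigma^2/m$. The total error is therefore at most $2e^V\eta$.

The probability that more than half fail is at most

$$2^mp^{m/2}\le e^{-2m\min(V,R,n)}\le e^{-2\min(V,R)} .$$

After increasing $C$, a batch $A_1$ of $\lceil Ck(\log R)^3\rceil$ blind queries contains such a Poisson sample, except with probability $e^{-2k}$. Thus

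$$\mathbb P\big(v_{A_1}(0)>2e^V\eta\big)\le2e^{-2\min(V,R)}\qquad(V\ge3).\tag{5.8}$$

Integrating this tail gives

$$\mathbb E\big[v_{A_1}(0)\,1\{v_{A_1}(0)\le2e^R\eta\}\big]\le C\eta .\tag{5.9}$$

Both bounds hold at every point, by stationarity.

**Accuracy in expectation.** Take $R=\max(3,\log(1/\delta))$. Since $v_{A_1}\le v_0$, the bounds (5.8) and (5.9) give $\mathbb E\operatorname{Err}(A_1)\le C\eta+\delta v_0$. Apply Lemma 3.1 to a further $Ck/\varepsilon$ queries.

**Accuracy without additive error.** Take $R=5\log k$, which is at most $k$. Let

$$B=\{x:v_{A_1}(x)>2k^2\eta\},\qquad\mathcal E=\{\mu(B)\le1/2\}.$$

By (5.8), $\mathbb E|B|\le2k^{-4}$. Since $n\le8k$, we get $\mathbb P(\mathcal E^c)\le32k^{-3}\le1/k$.

On $\mathcal E$, we have $G_B\succeq I/2$. So every $z$ is represented by some $\varphi$ supported on $B^c$ with $\|\varphi\|^2\le2$. Predict $X_z$ by $\int\varphi\bar X\,d\mu$, where $\bar X$ is the posterior mean given $A_1$. By (5.5) and Cauchy–Schwarz,

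$$v_{A_1}(z)\le20\eta+2\Big(\int|\varphi|\sqrt{v_{A_1}}\,d\mu\Big)^2\le20\eta+64k^3\eta\le2e^R\eta .$$

Now (5.9) gives $\mathbb E[\operatorname{Err}(A_1)\mid\mathcal E]\le C\eta$. The event $\mathcal E$ depends only on $A_1$. So Lemma 3.1 applies conditionally to a further $Ck/\varepsilon$ queries. ∎

*Proof of Corollary 4.1.* Replace $\Gamma$ by $\Gamma\cup(-\Gamma)$, which can only increase $\operatorname{tr}M^{-1}$. Take the field with $s_\xi=S$ on $\Gamma$ and zero elsewhere, and let $\sigma=\eta=1$ and $n=4k$.

Lemma 3.3 gives (5.8) for the first half of the sample, with $R=5\log k$. The last part of the preceding proof then gives an event of probability at least $1-1/k$ on which this half has conditional expected error at most $C$. Apply (3.1) to the second half, with $\rho=1_\Gamma$. The conditional expected error of the whole sample is at most $Ck/N$.

By Markov's inequality, with probability at least $0.9$,

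$$\operatorname{Err}(A)=\operatorname{tr}(S^{-1}I+NM)^{-1}\le Ck/N .$$

The constant does not depend on $S$, and the left side increases with $S$. Let $S\to\infty$. ∎

## 6. Discussion

**Other applications:** Theorem 3.4 bounds the exchange rate between fixed and community sensors. In our model, a fixed sensor is worth at most $O((\log\log k)^3)$ blind readings, up to a constant factor in error and with the probability stated in the theorem. The result also applies to interpolation of stationary fields that are periodic in both space and time, when polling times are random as well.

**Limitations:** We have not proved that a constant overhead suffices, and we know of no lower bound on the torus that grows with $k$. The three logarithmic factors come from the number of scales, the loss in Lemma 3.2, and the ratio $\Delta/t$ in Lemma 5.2. We also do not treat boundaries, nonstationary kernels or strongly uneven demand. The highway data of [12] is outside our model, and optimized selection was considerably better than random selection there.

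**Related work:** Krause et al. [12] introduced the model and compared fixed and mobile sensors empirically. The general guarantees known to us for independent sampling rest on matrix concentration and use order $k\log k$ samples [18, 11, 7, 2]. They apply here because the leverage scores of a stationary field on the torus are uniform. Linear sample sizes are possible when the algorithm selects the points or couples their locations [4, 6, 9]. Blind sensing permits neither.

For independent points, the logarithm has been removed under further assumptions. Krieg and Sonnleitner [13] treat Sobolev classes of fixed smoothness and dimension. Mourtada [15] treats least squares under a small-ball condition. Trigonometric spaces do not satisfy that condition uniformly, as the Dirichlet kernel shows.

For consecutive frequencies, Nordio, Chiasserini and Viterbo [17] numerically observed a power law for the small eigenvalues of the sampling matrix. Tucci and Whiting [19] studied its extreme singular values, and Xu and Shen [22] studied the expected reconstruction risk. Bass and Gröchenig [3] showed that holes prevent a homogeneous Poisson sample from satisfying a uniform sampling inequality for bandlimited functions. This is why we control average error instead of the smallest eigenvalue.

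Several ingredients of the proof are borrowed. The essential analytic input is Nazarov's theorem [16]. Lemma 3.1 adapts Monte Carlo correction of a residual [20, 10]. Lemma 5.1 is a leave-one-out argument in the manner of [8]. Lemma 5.2 combines Wu's inequality with a Herbst argument along a moving parameter, as in [5]. Separating popular points from unpopular ones is familiar from sunflower arguments [1]. To our knowledge, Lemma 3.2, its use across scales, and the resulting sublogarithmic overhead for arbitrary spectra are new.

## 7. Conclusions

We compared optimal sensor placement with a policy that has no control over locations. For stationary Gaussian fields on a torus under uniform demand, a budget overhead of $O(1/\varepsilon+(\log\log k)^3)$ gives expected error within $1+\varepsilon$ of the optimum, outside an event of probability at most $1/k$. The guarantee is uniform over kernels, dimensions and noise levels. Whether the factor $(\log\log k)^3$ can be replaced by an absolute constant remains open.
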